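# Sharp error bounds for data-driven stable manifolds of Hamilton–Jacobi–Bellman equations without graph assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves error bounds for the data-driven stable manifold method without assuming that the value function $V$ is differentiable or that a stable manifold is a graph. We treat smooth control-affine systems with stabilizable linearization and a nondegenerate positive definite state cost, on a compact sublevel set of $V$ inside a larger bounded one. The vector fields and their Jacobians are learned separately with error $\eta$, so the learned characteristic system need not be Hamiltonian.

We extract a costate from the learned manifold through a lower envelope of paraboloids. For sufficiently large design parameters and small $\eta$, its error at $x$ is at most twice the oscillation of $\nabla V$ on a ball of radius $O(\eta|x|)$, plus $O(\eta|x|)$. The error in $L^r$ is therefore $O(\eta^{1/r})$ for $1\le r<\infty$, and no method based on the model alone has a better exponent in general. Sampled with a small period $\tau$, the feedback stabilizes every initial state in the set exponentially, with excess cost $O(\eta+\tau)$. If $\nabla V$ is Lipschitz, the costate error is uniformly $O(\eta)$ and the excess cost is quadratic. An example shows that reading the costate directly off the learned manifold can lose a fixed amount of cost for arbitrarily small $\eta$.

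## 1 Introduction

Optimal feedback for a nonlinear plant is often designed from a model fitted to data. One then needs to know how the fitting error affects the feedback, the stability of the true closed loop, and its cost.

On an infinite horizon, optimal trajectories lift to the stable manifold of the characteristic system of the Hamilton–Jacobi–Bellman (HJB) equation [14, 19, 21]. Near the equilibrium this manifold is the graph of $\nabla V$. Farther away it can fold and cover a state several times, for example when there are two ways around an expensive region. The optimal feedback then jumps between sheets.

The Koopman framework supplies the model. Extended dynamic mode decomposition (EDMD) [22] fits the action of the dynamics on a dictionary of observables by least squares. Applied to a system together with its variational equation, it estimates both the vector fields and their Jacobians [6]. The two estimates are generally inconsistent with each other, so the learned characteristic system need not belong to any HJB equation.

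### 1.1 Related Work

Our starting point is the data-driven stable manifold (DD-SM) method of Chen and Zhu [6]. Their Theorem 6.1 states that the learned manifold is uniformly $\varepsilon$-close to the exact one once the model error is small enough. Their Theorem 6.2 deduces exponential stability and a cost error $O(\varepsilon)$. No rate is stated. They assume that the HJB solution is $C^2$ and that both manifolds are graphs over the domain [6, Remark 5.1, Assumption 5].

Lin et al. [13] quantify the loss caused by model mismatch when the true and nominal value functions are $C^2$. Tang [20] gives performance bounds for a Koopman–Riccati synthesis of smooth policies. In discrete time, Moldenhauer et al. [17] prove stability and suboptimality bounds without differentiability, for the exact optimizer of a surrogate problem. Hu, Kong and Yang [11] study switching between routes in minimum-time navigation. A quadratic cost gap is well known for linear-quadratic problems [15].

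For exact Lagrangian manifolds, selection of the sheet of least action was studied by Day [9] and by McCaffrey and Banks [16]. Envelopes of paraboloids underlie max-plus methods [10], and minima of smooth functions are used in [12] to approximate semiconcave functions in $W^{1,r}$. A uniform error $\eta$ between semiconcave functions gives a gradient error $O(\eta^{1/2})$ in $L^2$, and hence in $L^1$ [5]. The $L^1$ contraction available for gradients in one dimension fails in higher dimensions [2].

We also borrow three tools: Minty's parametrization of monotone graphs (see [1]), an oscillation estimate of Carlier, Delalande and Mérigot [4], and sampled feedback with semiconcave Lyapunov functions [7, 18].

### 1.2 Contributions

We use the model error bounds and the learned characteristic system of [6], and change the way the costate is extracted. Under Assumptions 1 and 2 below, for large design parameters and small $\eta$, we obtain the following.

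(1) A pointwise bound on the costate error holds at every state of the sublevel set, with no graph or differentiability hypothesis. It implies
$$\|p^\eta-\nabla V\|_{L^1}\le C\eta$$
and the rate $\eta^{1/r}$ in $L^r$ (Theorem 5.1). In the smooth case it gives Theorem 6.1 of [6] with the rate $C\eta|x|$.

(2) For small sampling periods $\tau$, the feedback is exponentially stabilizing, with excess cost at most $C(\eta+\tau)|x_0|^2$. This includes initial states with several optimal trajectories (Theorem 5.2).

(3) The exponent $1/r$ is optimal among all methods that use only the model, and the linear cost gap is attained by our feedback. The direct read-out used in [6] can fail outside the graph setting, whichever sheet is chosen (Section 7).

(4) With exact velocity data on a cube and polynomial dictionaries, $\eta$ decays faster than any power of the sample size, with no invariance assumption on the dictionary (Proposition 3.1). This step is standard least-squares theory.

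The proof has three stages. We show that the optimal part of the exact manifold always has a neighborhood that is a smooth graph over the sheared coordinate $Kx-p$. In that coordinate, the model changes the action by a function with Lipschitz constant $O(\eta)$, up to a remainder $O(\eta^2)$. Semiconcavity then turns this expansion into the pointwise bound.

### 1.3 Organization

Section 2 states the assumptions, and Section 3 describes the EDMD model. Section 4 studies the exact stable manifold. Section 5 proves the main theorems. Section 6 summarizes the procedure, Section 7 gives the examples, and Section 8 concludes.

### 1.4 Notation

We write $|\cdot|$ for Euclidean and operator norms, $|u|_W^2=u^\top Wu$, $B_\rho(x)$ for closed balls, and $E_i$ for standard unit vectors. Curves in $\mathbb R^{2n}$ are written $z=(x,p)$ and points $\zeta=(a,b)$. Constants $C$ may depend on the plant, the cost, the domains and the design parameters $M,K$. They never depend on the model, on $\eta$ or on the state. The same applies to the threshold in "for small $\eta$".

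## 2 Preliminaries

Consider
$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty L(x,u)\,dt,\qquad L(x,u)=q(x)+\tfrac12|u|_W^2,\tag{1}$$
with $x\in\mathbb R^n$, $g=[g_1,\dots,g_m]$ and $W>0$. Let $V(x)\in[0,\infty]$ be the infimum of $J$ over controls in $L^2_{\rm loc}$ whose trajectory from $x$ tends to $0$.

**Assumption 1.** The maps $f,g,q$ are $C^\infty$ on $\mathbb R^n$, $f(0)=0$, and $(Df(0),g(0))$ is stabilizable. Moreover $q(0)=0$, $q>0$ elsewhere, and $D^2q(0)>0$.

**Assumption 2.** For a given $c_*>0$, the set $\mathcal O=\{V<c_*\}$ is bounded.

Assumption 2 holds for every $c_*$ if $V(x)\to\infty$ as $|x|\to\infty$. Fix $0<c<c_*$ and put $\Omega=\{V\le c\}$. The model is learned on a compact convex set $\mathbb X$ whose interior contains $\overline{\mathcal O}$.

With $R=gW^{-1}g^\top$, the Hamiltonian is
$$H(x,p)=p\cdot f(x)-\tfrac12p^\top R(x)p+q(x).\tag{2}$$
Its characteristic system $\dot z=F_H(z)$ reads
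$$\dot x=f+gu,\qquad \dot p=-\Big(Df+\sum_iu_iDg_i\Big)^{\!\top}p-\nabla q,\qquad u=-W^{-1}g^\top p.\tag{3}$$
Let $\Gamma_t$ be its flow and $z_\zeta(t)=\Gamma_t\zeta$. The stable manifold is $\Lambda=\{\zeta:z_\zeta(t)\to0\}$, and $H=0$ on $\Lambda$. For $\zeta\in\Lambda$, let $S(\zeta)$ be the cost of the corresponding control. For all $x,p,u$,
$$p\cdot(f+gu)+L(x,u)=H(x,p)+\tfrac12|u+W^{-1}g^\top p|_W^2.\tag{4}$$

**Theorem 2.1** (Local stable manifold [14, 21]). *Under Assumption 1, ${\rm Ham}=DF_H(0)$ is hyperbolic. Near $0$ there is a smooth $V_0$ with $V_0(0)=0$, $\nabla V_0(0)=0$, $D^2V_0(0)>0$ and $H(x,\nabla V_0(x))=0$. The graph of $\nabla V_0$ is locally invariant and contains every forward orbit of (3) that stays sufficiently near $0$. The Jacobian $\Theta$ of $f-R\nabla V_0$ at $0$ is Hurwitz.*

Fix $\beta>0$ smaller than the distance from the spectrum of ${\rm Ham}$ to the imaginary axis. For a small $\epsilon<c_*/2$, let $\mathcal U$ be the component of $\{V_0<2\epsilon\}$ containing $0$, and let $\Lambda_{\rm loc}$ be the graph of $\nabla V_0$ over $\mathcal U$. The flow of $f-R\nabla V_0$ preserves $\mathcal U$. On $\mathcal U$, this flow and its spatial derivative are bounded by $Ce^{-\beta t}$.

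By (4), $\frac d{dt}V_0\ge-L$ in $\mathcal U$, with equality along that flow. A trajectory tending to $0$ that is ever outside $\mathcal U$ thus pays at least $2\epsilon$ after its last entry. Hence $V=V_0$ on $\mathcal U=\{V<2\epsilon\}$, and
$$C^{-1}|x|^2\le V(x),\,q(x)\le C|x|^2\qquad(x\in\mathcal O).\tag{5}$$

A function $v:\mathbb R^n\to\mathbb R$ is *$K$-semiconcave* if $v-\frac K2|x|^2$ is concave. Its superdifferential $D^+v(x)$ is then nonempty and upper semicontinuous in $x$. The function is differentiable almost everywhere, and
$$v(x')\le v(x)+p\cdot(x'-x)+\tfrac K2|x'-x|^2\qquad(p\in D^+v(x));\tag{6}$$
see [3]. Define
$$\omega_v(x,\rho)=\operatorname{diam}\bigcup_{x'\in B_\rho(x)}D^+v(x').$$
The next estimate is essentially that of [4]. We include a short proof.

**Lemma 2.1.** *If $v$ is $K$-semiconcave, then $\int_{\mathbb X}\omega_v(x,\rho)\,dx\le C_v\rho$ for $0<\rho\le1$.*

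*Proof.* Let $\psi=\frac K2|x|^2-v$, and let $A$ denote averaging over balls of radius $3\rho$. Subtract from $\psi$ a supporting affine function at $x$, obtaining a convex $\psi_x\ge0$. The subgradients of $\psi_x$ on $B_\rho(x)$ have norm at most $\rho^{-1}\max_{B_{2\rho}(x)}\psi_x$. By Jensen's inequality on balls of radius $\rho$, this maximum is at most $3^nA\psi_x(x)=3^n(A\psi-\psi)(x)$. Thus
$$\omega_v(x,\rho)\le2K\rho+2\cdot3^n\rho^{-1}(A\psi-\psi)(x).$$
Take a smooth compactly supported $\vartheta\ge1_{\mathbb X}$. Then $A\psi\ge\psi$ and $\int\vartheta(A\psi-\psi)=\int\psi(A\vartheta-\vartheta)\le C_v\rho^2$. ∎

## 3 EDMD Models of the Augmented System

A *model of accuracy $\eta$* consists of continuous maps $f^\eta,g^\eta,\theta^\eta,\chi^\eta_i$ satisfying, on $\mathbb X$,
$$|f^\eta-f|\le\eta|x|,\quad|g^\eta-g|\le\eta,\quad|\theta^\eta-Df|\le\eta,\quad|\chi_i^\eta-Dg_i|\le\eta.\tag{7}$$
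These are the bounds used in [6], where they come from exact or approximate invariance of the dictionary. Growing polynomial dictionaries give them without invariance.

Let $\mathbb X$ be a cube, and draw $d$ independent uniform points of $\mathbb X\times[-1,1]^n$. At these points, observe exactly the right-hand side of the augmented system
$$\dot x=f+gu,\qquad\dot y=\Big(Df+\sum_iv_iDg_i\Big)y$$
for $(u,v)=(0,0),(E_i,0),(0,E_i)$. Let $\mathbb P_N$ be the polynomials of degree at most $N$ in each $x_j$. Fit $\dot x$ in $\mathbb P_N$ and $\dot y$ in $\sum_j\mathbb P_Ny_j$ by least squares. The zero-input fits define $f^\eta$, after subtraction of its value at $0$, and $\theta^\eta$. The differences between the other fits and the zero-input fits define $g^\eta$ and $\chi_i^\eta$.

**Proposition 3.1.** *Let Assumption 1 hold, $N\ge2$, $\delta\in(0,1)$ and $d\ge C(n)N^{2n}\log(N/\delta)$. With probability at least $1-\delta$, (7) holds with $\eta=C_kN^{-k}$ for every $k$. The $C^1$ errors of $f^\eta$ and $g^\eta$ obey the same bound.*

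*Proof.* Normalized tensor Legendre polynomials, and their products with $\sqrt3y_j$, are orthonormal bases of the two spaces. For each basis the sum of squares is at most $\kappa=3n(N+1)^{2n}$. By [8, Theorem 1], the empirical Gram matrix of such a basis of size $\nu$ is within $1/2$ of the identity, except with probability $2\nu e^{-d/(C\kappa)}$, where $C$ is absolute.

On this event the least-squares map is a projection of norm at most $\sqrt{2\kappa}$ for the supremum norm. Jackson's theorem provides polynomial approximants of $f,g,Df,Dg_i$ with $C^1$ error $O(N^{-k})$ for every $k$. Each fit is therefore uniformly within $O(N^{n-k})$ of its approximant. Differentiating this polynomial difference costs a factor $O(N^2)$, by Markov's inequality. Since $k$ is arbitrary, the $C^1$ bounds and the last three bounds in (7) follow. The mean value theorem gives the first. ∎

## 4 Stable Manifolds of HJB Equations

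Assumptions 1 and 2 hold from now on. The optimal part of $\Lambda$ is
$$\mathcal M=\{(a,b)\in\Lambda:S(a,b)=V(a)<c_*\}.$$
We call $b$ an *optimal costate* at $a$ if $(a,b)\in\mathcal M$. The part of $\mathcal M$ over $\Omega$ is denoted $\mathcal M_\Omega$.

**Lemma 4.1.** *Every $a\in\mathcal O$ has an optimal costate. There is $C_*$ such that for $\zeta=(a,b)\in\mathcal M$, the state component of $z_\zeta$ stays in $\mathcal O$ and $|z_\zeta(t)|\le C_*e^{-\beta t}$. If also $a\in\mathcal U$, then $\zeta\in\Lambda_{\rm loc}$.*

*Proof.* 1. Put $\mathcal U'=\{V\le\epsilon\}$ and $T_*=c_*/\inf_{\mathbb X\setminus\mathcal U'}q$. A trajectory tending to $0$ with cost below $c_*$ stays in $\mathcal O$ and meets $\mathcal U'$ by time $T_*$. Switching there to the local optimal feedback does not increase its cost. So $V(a)$ has a minimizing sequence with $x(T_*)\in\mathcal U'$ and cost $\int_0^{T_*}L\,dt+V_0(x(T_*))$.

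The controls are bounded in $L^2(0,T_*)$. Along a subsequence they converge weakly and the states converge uniformly. The limit attains $V(a)$ by lower semicontinuity. As $\mathcal U$ is open, it is a local minimizer of this functional with free end point. The maximum principle gives a solution of (3) with $p(T_*)=\nabla V_0(x(T_*))$. Hence $(a,p(0))\in\mathcal M$.

2. Let $\zeta\in\mathcal M$. Along its orbit $V(x(t))$ is nonincreasing, so $x(t)\in\mathcal U'$ for $t\ge T_*$. The orbit is in $\Lambda_{\rm loc}$ for large $t$. Backward in time it remains there as long as $x(t)\in\mathcal U$. This proves the last claim, and the bound for $t\ge T_*$. On $[0,T_*]$ the equation for $p$ in (3) is linear, with coefficients uniformly bounded in $L^1$. Gronwall's inequality completes the proof. ∎

Fix a design parameter $M\ge M_0:=\max\{C_*+2,\,2/\beta\}$, and define
$$\|z\|=\sup_{t\ge0}e^{t/M}|z(t)|,\qquad\mathcal C=\{\zeta:\|z_\zeta\|\le M+1\}.$$
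The set $\mathcal C$ is compact, and $\Gamma_T\mathcal C\subset\Lambda_{\rm loc}$ for a large $T$. Thus $\mathcal C$ lies in the embedded $n$-dimensional manifold $\Sigma=\Gamma_T^{-1}(\Lambda_{\rm loc})$. On $\Sigma$ the function $S$ is smooth, and $\zeta\mapsto z_\zeta$ is locally Lipschitz for $\|\cdot\|$ by the decay of the local flow. Hence
$$\|z_\zeta-z_{\zeta'}\|\le C|\zeta-\zeta'|\qquad(\zeta,\zeta'\in\mathcal C),\tag{8}$$
and $\mathcal C$ is a neighborhood of $\mathcal M$ in $\Sigma$.

The action $\mathcal A(z)=\int_0^\infty(H(z)-p\cdot\dot x)\,dt$ satisfies $\mathcal A(z_\zeta)=S(\zeta)$, by (4). Let $\zeta=(a,b)\in\mathcal C$ and $z=z_\zeta+w$, where $w=(w_x,w_p)$ is $C^1$ with $\|w\|\le1$ and $\|\dot w\|<\infty$. By (3), the part of the integrand linear in $w$ is $-\frac d{dt}(p_\zeta\cdot w_x)$. Therefore
$$|\mathcal A(z)-S(\zeta)-b\cdot w_x(0)|\le C\|w\|(\|w\|+\|\dot w\|).\tag{9}$$
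Taking $z=z_{\zeta'}$ shows that $dS=b\cdot da$ in the relative interior of $\mathcal C$.

Put $\hat V=\min\{V,c_*\}$ and
$$\varphi_\zeta^K(x)=S(\zeta)+b\cdot(x-a)+\tfrac K2|x-a|^2.$$

**Lemma 4.2.** *There is $K_0=K_0(M)$ such that $\hat V\le\varphi_\zeta^{K_0}$ on $\mathbb R^n$ for all $\zeta\in\mathcal C$. Consequently $\hat V$ is $K_0$-semiconcave, $\mathcal O$ is open, $\Omega$ and $\mathcal M_\Omega$ are compact, and optimal costates are supergradients of $V$.*

*Proof.* Apply the open-loop control of $z_\zeta$ on $[0,T]$, starting from $x$. By compactness there is $\rho_0>0$, independent of $\zeta$, such that $x(T)\in\mathcal U$ whenever $|x-a|\le\rho_0$. On this ball,
$$J_\zeta(x)=\int_0^TL\,dt+V_0(x(T))\ge V(x),$$
and $D^2J_\zeta$ is bounded uniformly in $\zeta$. We have $J_\zeta(a)=S(\zeta)$, and the adjoint equation in (3) gives $\nabla J_\zeta(a)=b$. Taylor's formula proves the inequality on the ball. Outside the ball, $\varphi_\zeta^{K_0}\ge c_*$ for large $K_0$, since $S\ge0$ and $b$ is bounded.

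With Lemma 4.1 we obtain $\hat V=\min\{c_*,\inf_{\zeta\in\mathcal C}\varphi_\zeta^{K_0}\}$. So $\hat V$ is semiconcave, hence continuous, and the other claims follow. ∎

Fix the second design parameter $K\ge K_0+1$. Write $\varphi_\zeta=\varphi_\zeta^K$, $\omega=\omega_{\hat V}$ and $\Pi(a,b)=Ka-b$. Then
$$\varphi_\zeta(x)\ge\hat V(x)+\tfrac12|x-a|^2\qquad(\zeta\in\mathcal C,\ x\in\mathbb R^n).\tag{10}$$
Let $2\delta_0$ be the distance from $\mathcal O$ to $\mathbb R^n\setminus\mathbb X$. Call $\zeta$ *interior* if $\|z_\zeta\|\le M-1$ and the state component of $z_\zeta$ stays at distance at least $\delta_0$ from $\mathbb R^n\setminus\mathbb X$.

**Proposition 4.1** (Sheared graph). *The map $\Pi$ is a diffeomorphism from an open neighborhood $\mathcal N$ of $\mathcal M_\Omega$ in $\Sigma$ onto an open set $\Xi\subset\mathbb R^n$. All points of $\mathcal N$ are interior, and the inverse $\zeta(\xi)=(a(\xi),b(\xi))$ is Lipschitz. The function $\varphi(x,\xi)=\varphi_{\zeta(\xi)}(x)$ satisfies*
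$$\nabla_x\varphi=Kx-\xi,\qquad\nabla_\xi\varphi=a(\xi)-x.\tag{11}$$
*Moreover,*
$$|\xi|,\quad|a(\xi)|,\quad|\zeta(\xi)|,\quad\|z_{\zeta(\xi)}\|\quad\text{are comparable up to constants.}\tag{12}$$

*Proof.* 1. Suppose $\zeta,\zeta'\in\mathcal M$ and $\Pi\zeta=\Pi\zeta'$. Then $\varphi_\zeta-\varphi_{\zeta'}$ is constant. Both functions lie above $\hat V$ and touch it, so they are equal. Inequality (10) at $x=a'$ gives $a=a'$, and hence $\zeta=\zeta'$.

2. Let $(a(s),b(s))$ be a smooth curve in $\Sigma$ that passes through $\mathcal M$ at $s=0$. By Lemma 4.2, $\psi(s)=\varphi^{K_0}_{(a(s),b(s))}(a(0))$ has a local minimum at $0$. From $dS=b\cdot da$,
$$\psi'(s)=(K_0a'(s)-b'(s))\cdot(a(s)-a(0)).$$
Thus $(K_0a'(0)-b'(0))\cdot a'(0)=\psi''(0)\ge0$. If $b'(0)=Ka'(0)$, this forces $a'(0)=b'(0)=0$. So $\Pi|_\Sigma$ is a local diffeomorphism at each point of $\mathcal M$.

3. Being injective on the compact set $\mathcal M_\Omega$, the map $\Pi$ is a diffeomorphism on a neighborhood of it. Shrink this neighborhood so that the inverse is Lipschitz and, using (8), all its points are interior. By Lemma 4.1 we may also arrange that each of its points either lies in $\Lambda_{\rm loc}$ or has $a\notin\mathcal U'$. In both cases $|b|\le C|a|$. Together with (8) and $\zeta(0)=0$, this gives (12). The formulas (11) follow by differentiation, using $dS=b\cdot da$. ∎

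## 5 Data-Driven Approximation of the Manifold and the Feedback

### 5.1 The learned characteristic system

Take a model of accuracy $0<\eta\le1$. As in [6], let $\dot z=F_H^\eta(z)$ be the system
$$\dot x=f^\eta+g^\eta u,\qquad\dot p=-\Big(\theta^\eta+\sum_iu_i\chi_i^\eta\Big)^{\!\top}p-\nabla q,\qquad u=-W^{-1}(g^\eta)^\top p.\tag{13}$$
Let $\mathcal Z^\eta$ be the set of its solutions on $[0,\infty)$ with $x(t)\in\mathbb X$ and $\|z\|\le M$. It contains $0$ and is compact for locally uniform convergence. The part of the learned stable manifold that we use is $\Lambda^\eta=\{z(0):z\in\mathcal Z^\eta\}$.

To compare sheets, we use Lipschitz maps $\tilde f,\tilde g$ on $\mathbb X$ with
$$\tilde f(0)=0,\quad\tilde g(0)=g^\eta(0),\quad{\rm Lip}(\tilde f-f)\le2\eta,\quad{\rm Lip}(\tilde g_i-g_i)\le2\eta.\tag{14}$$
They can be obtained from the model alone. Minimize $\|D\tilde f-\theta^\eta\|_{L^\infty}$ and $\|D\tilde g_i-\chi_i^\eta\|_{L^\infty}$ with these values at $0$. The minima are attained by weak-$*$ compactness and are at most $\eta$ by (7). Convexity of $\mathbb X$ then gives (14).

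Let $\tilde H$ be (2) with $\tilde f,\tilde g$ in place of $f,g$, and put
$$S^\eta(z)=\int_0^\infty(\tilde H(z)-p\cdot\dot x)\,dt.$$
For the model of Proposition 3.1 one may take $\tilde f=f^\eta$ and $\tilde g=g^\eta$. Then $S^\eta(z)$ is the cost accumulated along $z$. Writing $z(0)=(a,b)$, define
$$\varphi_z^\eta(x)=S^\eta(z)+b\cdot(x-a)+\tfrac K2|x-a|^2,\qquad V^\eta(x)=\min_{z\in\mathcal Z^\eta}\varphi_z^\eta(x).\tag{15}$$
The minimum exists because $S^\eta$ is continuous, by dominated convergence. The *learned costate* is
$$p^\eta(x)=b+K(x-a)$$
for any minimizer. All bounds below hold for every choice. The function $V^\eta$ is semiconcave, and $p^\eta=\nabla V^\eta$ almost everywhere.

Put $\mathcal E=F_H^\eta-F_H$ and $\Delta=\tilde H-H$, so that $\Delta(0)=0$. On $\mathbb X\times B_{M+1}(0)$, (7) and (14) give
$$|\mathcal E(\zeta)|\le C\eta|\zeta|,\qquad|\Delta(\zeta)-\Delta(\zeta')|\le C\eta(|\zeta|+|\zeta'|)|\zeta-\zeta'|.\tag{16}$$
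In particular, $\|\dot z-\dot z_\zeta\|\le C\|z-z_\zeta\|+C\eta\|z\|$ for $z\in\mathcal Z^\eta$ and $\zeta\in\mathcal C$. We use this whenever we apply (9).

**Lemma 5.1.** *There is $\epsilon_1>0$ such that, for continuous $z,e$ with $\|z\|\le M$ and $\|e\|\le\epsilon_1$, the equation*
$$\dot w=F_H(z+w)-F_H(z)+e$$
*has a solution $w=\mathcal W(z,e)$ with $\|w\|+\|\dot w\|\le C\|e\|$. The map $\mathcal W$ is continuous for locally uniform convergence.*

*Proof.* Let $P_-,P_+$ be the stable and unstable projections of ${\rm Ham}$. On $[T_1,\infty)$ define the Lyapunov–Perron operator
$$(\mathcal Gh)(t)=\int_{T_1}^te^{(t-s){\rm Ham}}P_-h(s)\,ds-\int_t^\infty e^{(t-s){\rm Ham}}P_+h(s)\,ds.$$
Since $1/M<\beta$, its weighted norm has a bound $C_G$ independent of $T_1$. Choose $\rho$ with $|DF_H-{\rm Ham}|\le1/(2C_G)$ on $B_{2\rho}(0)$, and $T_1$ with $Me^{-T_1/M}\le\rho$. If $2C_G\epsilon_1\le\rho$, the map
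$$w\mapsto\mathcal G\big[F_H(z+w)-F_H(z)-{\rm Ham}\,w+e\big]$$
is a $\frac12$-contraction of the weighted ball of radius $\rho$. Its fixed point solves the equation on $[T_1,\infty)$ and has norm at most $2C_G\|e\|$.

Continue this solution backward to $t=0$. For small $\epsilon_1$, Gronwall's inequality gives existence and the bound on $w$. The equation then bounds $\dot w$.

If $(z_j,e_j)\to(z,e)$ locally uniformly, the solutions are equicontinuous. By dominated convergence, each limit point satisfies the fixed-point equation and the differential equation for $(z,e)$. Uniqueness proves continuity. ∎

**Lemma 5.2.** *There is $C_1$ such that the following hold for small $\eta$.*

*(i) For each $z\in\mathcal Z^\eta$ there is $\zeta\in\mathcal C$ with $\|z-z_\zeta\|\le C\eta|\zeta|$.*

*(ii) Let $\pi$ be either $\Pi$ or $(a,b)\mapsto a$. Let $\sigma$ be a continuous map from $B_\rho(\xi_0)$ to interior points, with $\pi\sigma(\xi)=\xi$ and $\|z_{\sigma(\xi)}\|\le\ell$. If $\rho\ge C_1\eta\ell$, there are $z\in\mathcal Z^\eta$ and $\xi\in B_\rho(\xi_0)$ with*
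$$\pi z(0)=\xi_0,\qquad\|z-z_{\sigma(\xi)}\|\le C\eta\ell.$$

*Proof.* 1. The curve $z+\mathcal W(z,-\mathcal E(z))$ solves (3) and is within $C\eta\|z\|$ of $z$. For small $\eta$ it equals $z_\zeta$ with $\zeta\in\mathcal C$, and $\|z\|\le2\|z_\zeta\|\le C|\zeta|$. This proves (i).

2. We may assume $\ell\le M$. Let $\mathcal Q$ consist of the curves $w$ whose norm $\|w\|$ and Lipschitz constant are at most $C'\eta\ell$. It is convex and compact for locally uniform convergence. Take $\eta$ so small that $C'\eta\ell\le\min\{1,\ell,\delta_0\}$.

For $(\xi,w)\in B_\rho(\xi_0)\times\mathcal Q$, the curve $z=z_{\sigma(\xi)}+w$ has states in $\mathbb X$ and $\|z\|\le\min\{M,2\ell\}$. Set
$$w'=\mathcal W(z_{\sigma(\xi)},\mathcal E(z)),\qquad\xi'=\xi_0-\pi w'(0).$$
Then $\|w'\|+\|\dot w'\|\le C''\eta\ell$, with $C''$ independent of $C'$. Choose $C'=C''$ and $C_1=(K+1)C'$. The map $(\xi,w)\mapsto(\xi',w')$ is now a continuous self-map, and the Schauder–Tychonoff theorem gives a fixed point. At this point $z$ solves (13), and $\pi z(0)=\xi+\pi w(0)=\xi_0$. ∎

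### 5.2 Error estimates in the sheared coordinate

Put $\Xi_0=\Pi(\mathcal M_\Omega)$. Choose $\delta_1>0$ so that the closed $3\delta_1$-neighborhood of $\Xi_0$ lies in $\Xi$, and let $\Xi_1$ be its closed $2\delta_1$-neighborhood. For $\xi\in\Xi$ define
$$\Psi(\xi)=\int_0^\infty\Delta(z_{\zeta(\xi)}(t))\,dt.$$
By (8), (12) and (16),
$$\Psi(0)=0,\qquad|\Psi(\xi)-\Psi(\xi')|\le C\eta(|\xi|+|\xi'|)|\xi-\xi'|.\tag{17}$$

**Lemma 5.3.** *For small $\eta$ and each $\xi\in\Xi_1$, some $z\in\mathcal Z^\eta$ satisfies*
$$\Pi z(0)=\xi,\qquad\|z-z_{\zeta(\xi)}\|\le C\eta|\xi|.\tag{18}$$
*Whenever $z\in\mathcal Z^\eta$ satisfies (18) with a fixed constant, and $\eta$ is small,*
$$|\varphi_z^\eta(x)-\varphi(x,\xi)-\Psi(\xi)|\le C\eta^2|\xi|^2\qquad(x\in\mathbb R^n).\tag{19}$$

*Proof.* 1. For $\xi=0$ take $z=0$. Otherwise apply Lemma 5.2(ii) with center $\xi$, $\sigma=\zeta(\cdot)$, $\ell=C|\xi|$ and $\rho=C_1\eta\ell\le\min\{|\xi|,\delta_1\}$. Then (8) gives (18).

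2. Write $\zeta(\xi)=(a,b)$. Since $\Pi z(0)=\xi$, we have $z(0)=(a+h,\,b+Kh)$ with $|h|\le C\eta|\xi|$. Expanding the square gives
$$\varphi_z^\eta(x)-\varphi(x,\xi)=S^\eta(z)-S(a,b)-b\cdot h-\tfrac K2|h|^2.$$
Now $S^\eta(z)=\mathcal A(z)+\int_0^\infty\Delta(z)\,dt$. By (9), the first term is $S(a,b)+b\cdot h+O(\eta^2|\xi|^2)$. By (16), the second is $\Psi(\xi)+O(\eta^2|\xi|^2)$. ∎

The failure of (13) to be Hamiltonian thus enters (19) only at second order.

**Lemma 5.4.** *Let $\eta$ be small, $x\in\Omega$, $z$ a minimizer in (15), and $\xi=\Pi z(0)$. Then $\xi\in\Xi_1$, (18) holds, and*
$$|\xi|\le C|x|,\qquad|V^\eta(x)-V(x)|\le C\eta|x|^2,\qquad|a(\xi)-x|\le C\eta|x|.$$
*For all $\xi'\in\Xi_1$,*
$$\varphi(x,\xi)-\varphi(x,\xi')\le C\eta(|x|+|\xi'|)|\xi-\xi'|+C\eta^2(|x|+|\xi'|)^2.\tag{20}$$

*Proof.* 1. Let $p$ be an optimal costate at $x$, and $\xi^*=Kx-p\in\Xi_0$. Then $\varphi(x,\xi^*)=V(x)$ and $|\xi^*|\le C|x|$. Lemma 5.3 and (17) give $V^\eta(x)\le V(x)+C\eta|x|^2$.

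2. Take $\zeta\in\mathcal C$ from Lemma 5.2(i). By (9) and (16), $|\varphi_z^\eta(x)-\varphi_\zeta(x)|\le C\eta$. Hence $\varphi_\zeta(x)-V(x)\le C\eta$.

The left side is continuous on the compact set $\Omega\times\mathcal C$. By (10), it is nonnegative and vanishes only when $\zeta\in\mathcal M_\Omega$. So ${\rm dist}(\zeta,\mathcal M_\Omega)\to0$ as $\eta\to0$, uniformly in $x$ and in the model. For small $\eta$ we therefore have $\zeta\in\mathcal N$ and ${\rm dist}(\xi,\Xi_0)\le\delta_1$. Since $|\xi-\Pi\zeta|\le C\eta|\zeta|$, (8) and (12) give (18), and hence (19).

3. By (10), (17), (19) and Step 1,
$$\tfrac12|a(\xi)-x|^2\le\varphi(x,\xi)-V(x)\le C\eta(|x|^2+|\xi|^2).$$
As $|\xi|\le C|a(\xi)|$, it follows that $|\xi|\le C|x|$ and $|a(\xi)-x|\le C\sqrt\eta\,|x|$. Then (19) and $\varphi(x,\xi)\ge V(x)$ give $V^\eta(x)\ge V(x)-C\eta|x|^2$. To obtain (20), compare $z$ with the curve supplied by Lemma 5.3 for $\xi'$, and use (17) and (19).

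4. Let $h=a(\xi)-x$, let $L_a$ be a Lipschitz constant of $a(\cdot)$, and set $\xi'=\xi-h/L_a$. For small $\eta$, the segment from $\xi$ to $\xi'$ lies in $\Xi_1$, and $|\xi'|\le C|x|$. By (11), $\varphi(x,\xi)-\varphi(x,\xi')\ge|h|^2/(2L_a)$. Now (20) gives $|h|^2\le C\eta|x||h|+C\eta^2|x|^2$, so $|h|\le C\eta|x|$. ∎

### 5.3 Semiglobal estimate for the learned costate

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and fix $M\ge M_0$ and $K\ge K_0(M)+1$. There are $C,\eta_0>0$ such that, for every model of accuracy $\eta\le\eta_0$ and every $x\in\Omega$, the following hold.*

*(a) The point $(x,p^\eta(x))$ is within $C\eta|x|$ of both $\Lambda$ and $\Lambda^\eta$, and*
$$|V^\eta(x)-V(x)|+|H(x,p^\eta(x))|\le C\eta|x|^2.$$

*(b) For every optimal costate $p$ at $x$,*
$$|p^\eta(x)-p|\le2\,\omega(x,C\eta|x|)+C\eta|x|.\tag{21}$$

*(c) For $1\le r<\infty$,*
$$\|p^\eta-\nabla V\|_{L^r(\Omega)}\le C\eta^{1/r}.$$

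*(d) If $V$ is differentiable throughout $B_{C\eta|x|}(x)$, then $\Lambda^\eta$ contains a point $(x,b)$ with*
$$|b-\nabla V(x)|\le\omega(x,C\eta|x|)+C\eta|x|.$$

*Proof.* Let $z,\xi$ be as in Lemma 5.4, so that $p^\eta(x)=Kx-\xi$. At $x=0$ we have $\xi=0$, and the pointwise claims are immediate. Assume $x\ne0$.

1. We have $p^\eta(x)=b(\xi)+K(x-a(\xi))$. Thus $(x,p^\eta(x))$ is within $C\eta|x|$ of $\zeta(\xi)\in\Lambda$ and, by (18), of $z(0)\in\Lambda^\eta$. Since $H(\zeta(\xi))=0$ and $\nabla H(0)=0$, (a) follows.

2. Put $\varepsilon=|p-p^\eta(x)|$, which we may assume is positive. Taking $\xi'=Kx-p$ in (20) gives, for a constant $C_2$,
$$\varphi(x,\xi)-V(x)\le C_2\eta|x|\varepsilon+C_2\eta^2|x|^2.$$
Set $\rho=2C_2\eta|x|$ and $h=\rho(p-p^\eta(x))/\varepsilon$, and take $p'\in D^+\hat V(x+h)$. By (10), (11) and (6),
$$\hat V(x+h)\le\varphi(x,\xi)+p^\eta(x)\cdot h+\tfrac K2\rho^2,\qquad V(x)\le\hat V(x+h)-p'\cdot h+\tfrac K2\rho^2.$$
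Add these inequalities and use $|p'-p|\le\omega(x,\rho)$:
$$\rho\big(\varepsilon-\omega(x,\rho)\big)\le(p'-p^\eta(x))\cdot h\le\tfrac12\rho\varepsilon+\tfrac12\rho\eta|x|+K\rho^2.$$
Hence $\varepsilon\le2\omega(x,\rho)+\eta|x|+2K\rho$, which proves (b).

3. Where $V$ is differentiable, the optimal costate is $\nabla V(x)$. Integrating (21) and applying Lemma 2.1 proves (c) for $r=1$. Both $p^\eta$ and $\nabla V$ are uniformly bounded on $\Omega$, so interpolation gives the other exponents.

4. Under the hypothesis of (d), $\sigma(x')=(x',\nabla V(x'))$ is continuous on the ball, which lies in $\mathcal O$ for small $\eta$. Its values belong to $\mathcal M$ and are interior. Lemma 4.1 and (8) give $\|z_{\sigma(x')}\|\le C|x'|$. Apply Lemma 5.2(ii) with $\pi(a,b)=a$ and center $x$. We obtain $(x,b)\in\Lambda^\eta$ with $|b-\nabla V(x')|\le C\eta|x|$ for some $x'\in B_{C\eta|x|}(x)$. This proves (d). ∎

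**Remark 5.1.** If $V\in C^1(\mathcal O)$, (21) gives uniform convergence on $\Omega$. If $\nabla V$ is locally Hölder with exponent $s$, it gives the rate $\eta^s$. If $\nabla V$ is locally Lipschitz, the error is at most $C\eta|x|$. When the learned manifold is also a graph, the point in (d) lies on that graph, so the same rate holds for the costate of [6].

**Remark 5.2.** The paper [6] allows semidefinite $q$, whereas Assumption 1 does not. However, Lemmas 5.1 and 5.2(ii) use neither optimality nor positivity of $q$, only hyperbolicity of ${\rm Ham}$. Suppose that the stabilizing HJB solution is $C^2$ on an open forward invariant region of attraction inside $\mathbb X$. With $M$ large, Step 4 then gives the rate $C\eta|x|$ on compact subsets of that region, also for semidefinite $q$.

**Remark 5.3.** For $r\ge2$, part (c) also follows from (a) and the gradient inequality of [5]. For $r<2$, that route gives only $\eta^{1/2}$. The improvement comes from the Lipschitz bound (17).

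### 5.4 Estimate for the closed loop

The feedback
$$u^\eta(x)=-W^{-1}g^\eta(x)^\top p^\eta(x)\tag{22}$$
may be discontinuous, so we specify its solutions as in [7]. For $\tau>0$, take times $0=t_0<t_1<\cdots\to\infty$ with $t_{j+1}-t_j\le\tau$. A *$\tau$-trajectory* is a solution of the true system (1) with $u=u^\eta(x(t_j))$ on $[t_j,t_{j+1})$. A *$0$-trajectory* is any Carathéodory solution of the closed loop on $[0,\infty)$, if one exists.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, there are $C,\lambda,\eta_1>0$ with the following property. If $\eta+\tau\le\eta_1$, every $\tau$-trajectory from every $x_0\in\Omega$ satisfies, for all $t\ge0$,*
$$|x(t)|\le Ce^{-\lambda t}|x_0|,\qquad0\le J-V(x_0)\le C(\eta+\tau)|x_0|^2.$$
*If $\nabla V$ is locally Lipschitz on $\mathcal O$ and $x^*$ is the optimal trajectory, then*
$$J-V(x_0)\le C(\eta+\tau)^2|x_0|^2,\qquad\sup_{t\ge0}|x(t)-x^*(t)|\le C(\eta+\tau)|x_0|.$$

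*Proof.* 1. Fix $c'\in(c,c_*)$. Since $M_0$ and $K_0$ do not depend on $c$, Theorem 5.1 applies on $\{V\le c'\}$. We work up to the first time at which $V=c'$.

Let $\tau>0$, write $x_j=x(t_j)$, and let $z_j$ be the minimizer chosen at $x_j$. On $[t_j,t_{j+1})$ we have $|u|\le C|x_j|$ and $|x(t)-x_j|\le C\tau|x_j|$. Consider
$$\frac d{dt}\varphi^\eta_{z_j}(x(t))+L(x(t),u).$$
At $t_j$ this is at most $C\eta|x_j|^2$, by (4), (7) and Theorem 5.1(a). On the interval it changes by at most $C\tau|x_j|^2$. Also $L\ge|x_j|^2/C$ there. Since $V^\eta\le\varphi^\eta_{z_j}$ with equality at $x_j$,
$$V^\eta(x(t))+\big(1-C(\eta+\tau)\big)\int_{t_j}^tL\,ds\le V^\eta(x_j)\qquad(t_j\le t\le t_{j+1}).\tag{23}$$
For $\tau=0$, the touching paraboloid shows that $\frac d{dt}V^\eta(x(t))=p^\eta\cdot\dot x$ almost everywhere. This gives the differential form of (23).

2. By (5) and Theorem 5.1(a), $|V^\eta-V|\le C\eta V$. So (23) prevents the trajectory from reaching the level $c'$. It also gives $V^\eta(x(t))\le e^{-2\lambda(t-t_j)}V^\eta(x_j)$ for a fixed $\lambda>0$, and hence exponential decay. Summing (23) gives $(1-C(\eta+\tau))J\le(1+C\eta)V(x_0)$. The inequality $J\ge V(x_0)$ holds by definition.

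3. Let $p(t)$ be any optimal costate at $x(t)$. The same touching argument gives $\frac d{dt}V(x(t))=p(t)\cdot\dot x$ almost everywhere. Since $H(x,p)=0$, (4) yields
$$J-V(x_0)=\frac12\int_0^\infty|u+W^{-1}g(x)^\top p|_W^2\,dt.\tag{24}$$
If $\nabla V$ is locally Lipschitz, (21) gives $|u+W^{-1}g^\top p|\le C(\eta+\tau)|x(t)|$. This proves the quadratic bound.

In that case $f-R\nabla V$ is Lipschitz on $\{V\le c'\}$ and smooth near $0$. So $h=x-x^*$ satisfies
$$|\dot h-\Theta h|\le C(|x|+|x^*|)|h|+C(\eta+\tau)|x|,\qquad h(0)=0.$$
The matrices $e^{t\Theta}$, $t\ge0$, are bounded, and both trajectories decay exponentially. Variation of constants and Gronwall's inequality give the last bound. ∎

**Remark 5.4.** Take the largest $N$ allowed in Proposition 3.1. For each $k$, both theorems then hold with probability at least $1-\delta$ and $\eta=C_k(\log(d/\delta)/d)^k$, once $\log(d/\delta)/d$ is small enough.

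## 6 Algorithm

*Step 1 (Model).* Fit the augmented system and choose $\tilde f,\tilde g$ as in (14).

*Step 2 (Manifold).* Compute the decaying solutions $\mathcal Z^\eta$ of (13). For each one, record $z(0)$ and $S^\eta(z)$.

*Step 3 (Feedback).* At each sampling time, minimize (15) and apply (22).

The theorems treat Steps 2 and 3 as exact. They do not cover the error from replacing $\mathcal Z^\eta$ by a finite set or by a neural network. The thresholds for $M$, $K$ and $\eta$ depend on the plant.

## 7 Examples

For $n=2$ or $3$, consider
$$\dot x=\gamma(x)u,\qquad\gamma(x)=\big(1+\mu e^{-\mu|x-E_n|^2}\big)^{-1},\qquad\mu=10^4,\qquad L=\tfrac12(|x|^2+|u|^2).\tag{25}$$
Here $L\ge|x||\dot x|/\gamma$, with equality when $|u|=|x|$. Hence $V\ge|x|^2/2$, and Assumptions 1 and 2 hold. Take $c=30$, $c_*=50$ and $\mathbb X=B_{11}(0)$.

From $sE_n$, $2\le s\le3$, follow the axis $\mathbb RE_n$ to $2E_n$, and then a unit half circle about $E_n$ to $0$. On this path $1/\gamma\le2$ and $|x|\le3$, so
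$$V(sE_n)\le6(1+\pi)<25.$$
A trajectory from $sE_n$ to $0$ along the axis must cross the segment $[1,1+\mu^{-1/2}]E_n$. It therefore costs at least $\sqrt\mu/e>36$.

### 7.1 Sharpness of the rates

Let $n=2$, and let $O_\alpha$ be the counterclockwise rotation by $\alpha$. Replacing $\gamma$ by $\gamma\circ O_\alpha$ gives a second plant, with value function $V_\alpha=V\circ O_\alpha$. Its exact coefficients form a model of accuracy $\eta=C\alpha$ for both plants. We use these coefficients also as $\tilde f,\tilde g$. By symmetry, the constants of Section 5 are the same for the two plants.

**Proposition 7.1.** *There is $\kappa>0$ such that the following hold for small $\alpha>0$.*

*(i) For $1\le r\le\infty$, any costate computed from this model alone has $L^r(\Omega)$ error at least $\kappa\eta^{1/r}$ for one of the two plants.*

*(ii) Applied to (25), the feedback (22) built from this model has excess cost at least $\kappa\eta$ from some $x_0\in\Omega$, for every small $\tau$.*

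*Proof.* 1. The set $\{x_1=p_1=0\}$ is invariant under (3), and motion along the axis is not optimal. So every optimal costate $b$ at $sE_2$, $s\in[2,3]$, has $b_1\ne0$. By compactness of $\mathcal M_\Omega$, $|b_1|\ge2\kappa_0$ for some $\kappa_0>0$. Both signs occur, by reflection.

For $p\in D^+V(x_1,s)$, (6) gives $(p_1-b_1)x_1\le K_0x_1^2$. Hence, for small $x_1\ne0$,
$$\operatorname{sign}(x_1)\,p_1\le-\kappa_0.$$

2. Consider the wedge
$$\mathcal T=\{0<x_1<x_2\tan\alpha,\ \ 9/4<x_2<11/4\}.$$
It has area at least $\alpha$, and for small $\alpha$ it lies in the set $\Omega$ of each plant. On $\mathcal T$, supergradients of $V$ have first component at most $-\kappa_0$. Since $(O_\alpha x)_1<0$ there, supergradients of $V_\alpha$ have first component at least $\kappa_0/2$. Thus $\|\nabla V-\nabla V_\alpha\|_{L^r(\mathcal T)}\ge\kappa_0\alpha^{1/r}$, and the triangle inequality proves (i).

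3. The model is exact for the rotated plant. By (10), $p^\eta$ is then an optimal costate of that plant, so $u_1^\eta<0$ on $\mathcal T$. Start at $x_0=(\frac54\tan\alpha,\frac52)$. The speed is bounded, so the state stays in $\mathcal T$ for a time $\alpha/C$. During this time $u_1+\gamma p_1\le-\kappa_0/2$ for every optimal costate $p$ of (25). Identity (24) proves (ii). ∎

The case $r=\infty$ shows that the uniform conclusion of [6, Theorem 6.1] cannot hold for general value functions.

### 7.2 Failure of the direct read-out

**Proposition 7.2.** *Let $n=3$. For every $\eta>0$, (25) has a model of accuracy $\eta$, with $f^\eta=f$ and $g^\eta=g$, with the following property. Let a feedback have the form $u=-g(x)^\top b(x)$, where $(x,b(x))$ is any point of the stable manifold of (13). Then every sampled trajectory from $2E_3$ that tends to $0$ has excess cost greater than $11$.*

*Proof.* Put $x^\perp=(-x_2,x_1,0)$ and $\alpha=\eta/11$. Let
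$$\chi_3^\eta=Dg_3+\alpha E_3(x^\perp)^\top,$$
and let all other coefficients be exact. System (13) becomes
$$\dot x=-\gamma^2p,\qquad\dot p=|p|^2\gamma\nabla\gamma-x+\alpha\gamma p_3^2x^\perp.$$
Since $\nabla\gamma\cdot x^\perp=0$,
$$\frac d{dt}(p\cdot x^\perp)=\alpha\gamma p_3^2|x^\perp|^2.$$
Consider a solution that tends to $0$ and starts over a nonzero point of the axis. The quantity $p\cdot x^\perp$ vanishes at $t=0$ and in the limit, so $p_3x^\perp\equiv0$. The solution is analytic in $t$, and $p_3\not\equiv0$ because $x_3$ tends to $0$. Thus $x^\perp\equiv0$, and the first equation gives $p_1=p_2=0$.

At every nonzero point of the axis where it is defined, the feedback is therefore parallel to the axis. A sampled trajectory from $2E_3$ stays on the axis at least until it reaches the origin. Its cost exceeds $36$, whereas $V(2E_3)<25$. ∎

For the same models, Theorem 5.2 gives excess cost $O(\eta+\tau)$. The envelope (15) succeeds because it can use characteristics that start over nearby states.

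## 8 Conclusion

For smooth stabilizable systems with nondegenerate positive definite cost, the DD-SM method extends to bounded sublevel sets on which the stable manifold folds. The learned costate has error $O(\eta)$ in $L^1$ and $O(\eta^{1/r})$ in $L^r$, and these exponents are optimal. The sampled feedback is exponentially stabilizing, with a linear cost gap that becomes quadratic when $\nabla V$ is Lipschitz. Some change to the read-out is necessary, since the learned manifold may have no nearly optimal point over the current state.
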